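# The Price of Keeping Group Equality at Every Step of an Adaptive Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how much utility an adaptive policy must give up if group equality has to hold after every selection, and not only when the policy stops. Let $k$ be the size of the smallest group and $\alpha$ the permitted difference between group counts, and write $z=k+\alpha=q\alpha+r$ with $0\le r<\alpha$. For monotone submodular utilities with independent states, we show that the fraction of the optimum that can always be retained is exactly
$$1-\Big(1-\frac{\alpha}{z}\Big)^{q}\Big(1-\frac{r}{z}\Big).$$
With correlated states, the fraction is at most $1-1/e$ however large $\alpha$ is, and a round-robin greedy policy comes within $1/(ez)$ of this bound. For stochastic coverage with $m$ large groups and a large cardinality budget, the fraction tends to $1-(1-1/m)^m$. All upper bounds hold against policies with unlimited computation. We also give a constant guarantee for non-monotone utilities.

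## 1. Introduction

Submodular functions model diminishing returns, and they are standard objectives in sensor placement, active learning and influence maximization. In these applications items are often selected sequentially, and each selection reveals information that guides the next one (Golovin and Krause 2011). Tang and Yuan (2022) introduced *group equality* into this framework. The items are partitioned into groups $V_1,\dots,V_m$, and the numbers of items selected from any two groups may differ by at most $\alpha$.

Their constraint concerns only the final set. A feasible policy may therefore serve one group completely, study the outcomes, and only then turn to the next group. Consider an outreach program that must recruit equally many ambassadors in several districts. It could keep one district waiting until all others are finished, and if the program were cancelled halfway, that district would receive nothing. This suggests requiring equality after every selection. We call such a policy *stepwise*, and we ask what fraction of the optimal utility a stepwise policy can retain.

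**Additional notes on stepwise equality.** The question is specific to the adaptive setting. If $\alpha\ge1$, any set that satisfies group equality can be listed in round-robin order so that every prefix satisfies it too. Thus stepwise equality excludes no final set, and it does not limit the number of observations. It restricts only the order in which information can be obtained.

### 1.1 Our Contributions

We call the worst-case retained fraction the *stepwise ratio*. Table 1 lists our results.

- We first determine the stepwise ratio for monotone utilities with independent states, for every $k\ge1$ and $\alpha\ge1$. The lower bound converts an arbitrary feasible policy into a stepwise one. The matching upper bound, which is our main technical result, uses a coverage function on a tree. As $k/\alpha$ grows, the ratio tends to $1-1/e$, which non-adaptive selection already guarantees. Hence stepwise equality can erase the entire benefit of adaptivity.
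- We then allow correlated states. Here a large $\alpha$ does not help. For $k=1$ and $\alpha\to\infty$, the ratio tends to $1$ with independent states but to $1-1/e$ with correlated states.
- Next, we add a cardinality constraint and fix the number of groups. For coverage utilities the limiting ratio is $1-(1-1/m)^m$, which is $3/4$ for two groups.
- Finally, we give an efficient stepwise $1/8$-approximation for non-monotone utilities. Our bounds for this case do not match.

| Setting | Lower bound | Upper bound | Section |
|---|---|---|---|
| monotone, independent states | $1-(1-\frac\alpha z)^q(1-\frac rz)$ | the same | 3 |
| monotone, correlated states | $1-(1+\frac1z)^{-z}$ | $1-\frac1e$ | 4 |
| coverage, $m$ groups, cardinality constraint | $1-(1-\frac1m)^m-o(1)$ | $1-(1-\frac1m)^m+o(1)$ | 5 |
| non-monotone | $\frac18$ | $\frac12+\frac{2\alpha}{k}$ | 6 |

*Table 1. Bounds on the stepwise ratio. The $o(1)$ terms vanish as the group sizes and the budget grow.*

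### 1.2 Additional Related Works

The closest work is Tang and Yuan (2022). With equality imposed only at the end, they obtain an adaptive $1/2$-approximation for monotone utilities. For non-monotone utilities and $\alpha\ge1$, they obtain $1/24$ when $k>1$ and $1/10$ when $k=1$. Theorems 3 and 6 improve these ratios for $k,\alpha\ge 1$ while meeting the stronger constraint. Other work on fair submodular maximization also constrains the final set (El Halabi et al. 2024, Mahabadi et al. 2025). Fairness of every prefix has been studied for rankings (Celis et al. 2018) and bandits (Patil et al. 2021). We are not aware of earlier work on its cost in adaptive submodular maximization.

We next turn to adaptivity gaps. For independent states and a matroid constraint, Asadpour and Nazerzadeh (2016) proved that non-adaptive selection retains exactly $1-1/e$ in the worst case. Agarwal et al. (2019) and Esfandiari et al. (2021) study policies with few rounds of feedback. These impossibility results do not apply to stepwise policies, which receive feedback after every selection.

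Several of our tools are borrowed. Running a policy on simulated states is used by Gupta et al. (2016) and Bradac et al. (2019); we mix simulated states with true ones. Repeated greedy passes over the groups appear in non-adaptive algorithms of Streeter et al. (2009) and Chen et al. (2026). The utility in Theorem 4 hides a good block in the manner of Nemhauser and Wolsey (1978). Section 6 adapts random greedy selection and its sampling lemma (Buchbinder et al. 2014, Gotovos et al. 2015).

## 2. Preliminaries and Problem Statement

Let $[m]=\{1,\dots,m\}$. The ground set $V$ is partitioned into $V_1,\dots,V_m$. We assume that $k=\min_i|V_i|\ge1$ and that $\alpha\ge1$ is an integer. A set $S$ is *balanced* if $|S\cap V_i|-|S\cap V_j|\le\alpha$ for all $i,j$. A balanced set has at most $z=k+\alpha$ items in each group.

### 2.1 Adaptive setting

Each item $e$ has a random state $\Phi(e)$ in a finite set, and the law of $\Phi$ is known. Selecting $S$ under the realization $\phi$ yields utility $f(S,\phi)\ge0$. A policy $\pi$, possibly randomized, selects distinct items one at a time and observes their states. Its expected utility is $f_{avg}(\pi)$.

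A *partial realization* $\psi$ records the states of a set $\mathrm{dom}(\psi)$. We consider only partial realizations of positive probability. Define
$$\Delta(e\mid\psi)=\mathbb E\big[f(\mathrm{dom}(\psi)\cup\{e\},\Phi)-f(\mathrm{dom}(\psi),\Phi)\ \big|\ \Phi\text{ agrees with }\psi\big].$$
Conditional on a policy's history, including its random choices, the law of $\Phi$ is the prior conditioned on the observed $\psi$. Hence the conditional expected gain from selecting $e$ is $\Delta(e\mid\psi)$.

**Definition 1.** The utility is *adaptive submodular* if $\Delta(e\mid\psi)\ge\Delta(e\mid\psi')$ whenever $\psi\subseteq\psi'$ and $e\notin\mathrm{dom}(\psi')$. It is *adaptive monotone* if $\Delta(e\mid\psi)\ge0$ always.

**Definition 2.** An instance is *independent* if the states are independent, $f(S,\phi)$ depends only on $S$ and the states of its items, and every $f(\cdot,\phi)$ is monotone and submodular. It is a *coverage instance* if, in addition, $f(S,\phi)=\nu\big(\bigcup_{e\in S}C_{e,\phi(e)}\big)$ for subsets $C_{e,o}$ of a finite measure space $(\Omega,\nu)$.

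Independent instances are adaptive monotone and adaptive submodular.

### 2.2 Stepwise equality

We compare two problems. The first is the problem of Tang and Yuan (2022).

> **P.1** $\max f_{avg}(\pi)$ subject to: the final selected set is always balanced.
>
> **P.2** $\max f_{avg}(\pi)$ subject to: the selected set is always balanced after every selection.

Let $OPT$ and $OPT_{step}$ be their optimal values, and let $\pi^*$ be optimal for **P.1**. The *stepwise ratio* of a class of instances is the infimum of $OPT_{step}/OPT$ over its instances with $OPT>0$.

The policy $\pi@\pi'$ runs $\pi$ and then runs $\pi'$ from scratch, so it selects the union of their sets. Let $D_i(\psi)$ be the largest value of $\sum_{e\in A}\Delta(e\mid\psi)$ over sets $A\subseteq V_i\setminus\mathrm{dom}(\psi)$ with $|A|\le z$. The following lemma is a standard consequence of adaptive submodularity (cf. Golovin and Krause 2011). All proofs are in the supplement.

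**Lemma 1.** If $f$ is adaptive submodular, then $D_i(\psi)\ge D_i(\psi')$ for $\psi\subseteq\psi'$. Moreover, every policy $\pi$ with final observation $\psi$ satisfies
$$f_{avg}(\pi@\pi^*)-f_{avg}(\pi)\le\mathbb E\sum_iD_i(\psi).$$

## 3. Stepwise Equality with Independent States

Write $z=q\alpha+r$ with $0\le r<\alpha$, and set
$$\rho(k,\alpha)=1-\Big(1-\frac\alpha z\Big)^q\Big(1-\frac rz\Big).$$
For example, $\rho(1,1)=3/4$, $\rho(2,1)=19/27$ and $\rho(1,\alpha)=1-\alpha/(\alpha+1)^2$.

### 3.1 Algorithm Design

Let $\pi$ be feasible for **P.1**. The policy $\pi^{sim}$ has $q+1$ phases, of lengths $a_1=\dots=a_q=\alpha$ and $a_{q+1}=r$. Put $b_j=a_1+\dots+a_j$ and $b_0=0$. Phase $j$ has three steps.

1. Draw a uniformly random set $J\subseteq[z]$ of size $a_j$.
2. Simulate a fresh copy of $\pi$. Suppose that it requests an item $e$, and that this is its $s$-th request from the group of $e$.
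   - If $e$ was selected in an earlier phase, report its true state.
   - Otherwise, if $s\in J$, select $e$ and report its true state.
   - Otherwise, do not select $e$, and report a fresh sample from the law of $\Phi(e)$.
3. Select arbitrary items until each group $V_i$ has $\min\{b_j,|V_i|\}$ selected items.

The conversion needs only simulations of $\pi$ and samples of states.

### 3.2 Performance Analysis

We first check feasibility and then bound the progress made in one phase.

**Lemma 2.** $\pi^{sim}$ is feasible for **P.2**.

**Lemma 3.** Let $G_j$ be the expected utility after $j$ phases. On an independent instance,
$$G_j-G_{j-1}\ge\frac{a_j}{z}\big(f_{avg}(\pi)-G_{j-1}\big).$$

**Theorem 1.** On an independent instance, $f_{avg}(\pi^{sim})\ge\rho(k,\alpha)f_{avg}(\pi)$. In particular, $OPT_{step}\ge\rho(k,\alpha)\,OPT$.

### 3.3 A Matching Upper Bound

We define a coverage instance $\mathcal T(t,w,B)$ with $t$ groups. Let $N=tw$, and take the complete $B$-ary tree of depth $N$. The root has depth $0$, an edge has the depth of its lower endpoint, and "path" means a root-to-leaf path.

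- The items are the internal nodes. Group $i$ consists of the nodes of depths $(i-1)w,\dots,iw-1$.
- The state of a node is an independent, uniformly random outgoing edge.
- A point of $\Omega$ is a marking of the edges. Under the probability measure $\nu$, edges are marked independently, and an edge of depth $d$ is marked with probability $1/(N-d+1)$. These marks only define the measure, and they are unrelated to the states.
- A node with state $g$ covers the event $C_g$ that $g$ is marked and no edge above $g$ is marked.

Every $C_g$ has measure $1/N$, and the events along a path are disjoint. The policy that starts at the root and follows the observed edges therefore has utility $1$. It finishes each group before starting the next one. We show that a stepwise policy cannot collect many edges of one path.

Let $F$ be the set of states of the selected nodes. Call a run *orderly* if, whenever one edge of $F$ lies above another, its node was selected earlier.

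**Lemma 4.** A policy that selects at most $n$ nodes has an orderly run with probability at least $1-n^2/B$. In an orderly run of a stepwise policy, let $P\subseteq F$ be a nonempty set of edges that lie on one path and come from $p$ groups. Then $|P|\le L+p\alpha$, where $L$ is the smallest group count just after the last node of $P$ is selected. This remains true if groups of worthless items are added.

For a vector $x$ of edge weights in $[0,1]$, define
$$U(x)=\mathbb E_\nu\prod_g\big(1-x_g\mathbf 1_{C_g}\big).$$
The utility of a run is $1-U(\mathbf 1_F)$.

**Lemma 5.** $U(x)\ge\prod_g(1-x_g)^{1/N}$.

This bound is trivial for $x=\mathbf 1_F$. To use it, we spread each edge of $F$ over many edges below it. The next lemma shows that this can be done at almost no cost.

**Lemma 6.** Let $N=\ell^3$ with $\ell\ge2$, and let $\theta<1$. Let $F$ be a set of at most $N$ edges, all of depth at most $N-\ell^2$. Suppose that any $\ell$ consecutive depths contain at most $\mu\ell$ edges of $F$, and that at most $\theta\ell$ of these lie on any one path. Then there is a vector $x$ with entries in $[0,\theta]$ and total weight at most $\mu$ at each depth such that
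$$U(\mathbf 1_F)\ge U(x)-\frac{\log_2N}{\ell}.$$

We can now state the main result of this section.

**Theorem 2.** For all $k,\alpha\ge1$ and $\varepsilon>0$, there is a coverage instance with smallest group size $k$ such that $OPT=1$ and $OPT_{step}\le\rho(k,\alpha)+\varepsilon$. Hence the stepwise ratio of independent instances is exactly $\rho(k,\alpha)$.

**Remark 1.** The final slack and the running slack can be separated, which also covers exact final equality. Suppose that the final set has slack $\alpha\ge0$ and the prefixes have slack $\beta$, where $\max\{\alpha,1\}\le\beta<z$. Writing $z=q\beta+r$ with $0\le r<\beta$, the exact ratio is $1-(1-\beta/z)^q(1-r/z)$. In the proofs, use phases of length $\beta$, replace $\alpha$ by $\beta$ in Lemma 4, and take $\theta=\beta/z+2/M$ in the proof of Theorem 2.

## 4. Stepwise Equality with Correlated States

In this section we assume only that $f$ is adaptive monotone and adaptive submodular.

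### 4.1 Algorithm Design

The policy $\pi^{rr}$ performs $z$ rounds. In each round it visits the groups in order. From every group that is not exhausted, it selects an item of largest current marginal utility and observes its state.

### 4.2 Performance Analysis

**Theorem 3.** $\pi^{rr}$ is feasible for **P.2**, and
$$f_{avg}(\pi^{rr})\ge\big(1-(1+1/z)^{-z}\big)OPT\ge\Big(1-\frac1e-\frac1{ez}\Big)OPT.$$

The first factor is at least $5/9$ because $z\ge2$. The next theorem shows that it is asymptotically optimal. Its construction contains a secret that can be learned only by finishing one group before touching another.

**Theorem 4.** For all $k,\alpha\ge1$, the stepwise ratio of adaptive monotone, adaptive submodular instances is at most $1-1/e$. With only four groups, it is at most $1-(1-1/z)^z$.

## 5. Extension: Incorporating a Global Cardinality Constraint

The instances in Theorem 2 have many groups. We now fix $m\ge2$ and add the constraint $|S|\le c$ to both **P.1** and **P.2**. Let $w=\min\{k,\lfloor c/m\rfloor\}$. A feasible set has at most $w+\alpha$ items in each group.

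### 5.1 Algorithm Design

Give each group $i$ its own copy of $\pi^*$ and an independent, uniformly random $w$-subset $J_i$ of $[w+\alpha]$. The $s$-th request of copy $i$ from $V_i$ is actually selected, and answered with its true state, if $s\in J_i$. All other requests of copy $i$ are answered with fresh samples.

We perform $w$ rounds. In each round, we advance each copy $i$ in turn until it makes an actual selection. If it has terminated, we select an arbitrary remaining item of $V_i$ instead.

### 5.2 Performance Analysis

The upper bound needs a second estimate for the tree. Let $h_F(g)$ be the number of edges of $F$ that lie above $g$.

**Lemma 7.** Every edge set $F$ of $\mathcal T(t,w,B)$ satisfies
$$U(\mathbf 1_F)\ge\prod_{g\in F}\Big(1-\frac1{N-h_F(g)}\Big).$$

**Theorem 5.** For coverage instances with $m\ge2$ groups and a given $w\ge3\alpha$, the stepwise ratio lies between
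$$\frac{w}{w+\alpha}\Big(1-\Big(1-\frac1m\Big)^m\Big)\qquad\text{and}\qquad1-\Big(1-\frac{w+\alpha}{m(w-\alpha)}\Big)^m.$$
It therefore tends to $1-(1-1/m)^m$ as $w/\alpha\to\infty$.

We have not determined the corresponding limit for general independent instances.

## 6. Discussion on Non-monotone Utilities

We return to the problem without a cardinality constraint and drop monotonicity. A *dummy* is a virtual item with a constant state and no effect on utility. The policy $\pi^{rg}$ visits the groups in order in each round.

- If $z\le5$, add $z$ dummies to each group and perform one round. In each group, select uniformly among the $z$ items of largest marginal utility.
- If $z\ge6$, add $\alpha-1$ dummies to each group and perform $T=\lfloor(z-1)/2\rfloor$ rounds. In round $s$, select uniformly among the $z-s$ remaining items of the group with largest marginal utility, even if some of these marginals are negative.

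**Lemma 8.** Let $f$ be adaptive submodular. Suppose that a policy has selected $S$, and then visits each group once and selects at most one item there, ending with $S'$. Suppose that, conditional on the history before a visit, each item is selected with probability at most $p$. If $\Gamma$ is the expected sum of the positive parts of the selected marginals, then
$$\mathbb Ef(S',\Phi)\ge(1-p)\big(\mathbb Ef(S,\Phi)+\Gamma\big).$$

**Theorem 6.** For every adaptive submodular utility, $\pi^{rg}$ is feasible for **P.2** and $f_{avg}(\pi^{rg})\ge OPT/8$. On the other hand, the stepwise ratio is at most $1/2+2\alpha/k$, even with two groups and independent states.

Thus the loss remains bounded without monotonicity, but it can be larger than in the monotone case. We leave the exact non-monotone ratio open.

## References

Agarwal, A., S. Assadi, S. Khanna. 2019. Stochastic submodular cover with limited adaptivity. *SODA*.

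Asadpour, A., H. Nazerzadeh. 2016. Maximizing stochastic monotone submodular functions. *Management Science* 62.

Bradac, D., S. Singla, G. Zuzic. 2019. (Near) optimal adaptivity gaps for stochastic multi-value probing. arXiv:1902.01461.

Buchbinder, N., M. Feldman, J. Naor, R. Schwartz. 2014. Submodular maximization with cardinality constraints. *SODA*.

Celis, L. E., D. Straszak, N. K. Vishnoi. 2018. Ranking with fairness constraints. *ICALP*.

Chen, W., Y. Chen, V. G. Crawford. 2026. Bicriteria algorithms for submodular cover with partition and fairness constraints. arXiv:2601.11755.

El Halabi, M., J. Tarnawski, A. Norouzi-Fard, T.-D. Vuong. 2024. Fairness in submodular maximization over a matroid constraint. *AISTATS*.

Esfandiari, H., A. Karbasi, V. Mirrokni. 2021. Adaptivity in adaptive submodularity. *COLT*.

Goemans, M. X., D. P. Williamson. 1994. New 3/4-approximation algorithms for the maximum satisfiability problem. *SIAM Journal on Discrete Mathematics* 7.

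Golovin, D., A. Krause. 2011. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *Journal of Artificial Intelligence Research* 42.

Gotovos, A., A. Karbasi, A. Krause. 2015. Non-monotone adaptive submodular maximization. *IJCAI*.

Gupta, A., V. Nagarajan, S. Singla. 2016. Algorithms and adaptivity gaps for stochastic probing. *SODA*.

Mahabadi, S., S. Sarkar, J. Tarnawski. 2025. Improved algorithms for fair matroid submodular maximization. *NeurIPS*.

Nemhauser, G. L., L. A. Wolsey. 1978. Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research* 3.

Patil, V., G. Ghalme, V. Nair, Y. Narahari. 2021. Achieving fairness in the stochastic multi-armed bandit problem. *Journal of Machine Learning Research* 22.

Sleator, D. D., R. E. Tarjan. 1983. A data structure for dynamic trees. *Journal of Computer and System Sciences* 26.

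Streeter, M., D. Golovin, A. Krause. 2009. Online learning of assignments. *NeurIPS*.

Tang, S., J. Yuan. 2022. Group equality in adaptive submodular maximization. arXiv:2207.03364. Published in *INFORMS Journal on Computing*, doi:10.1287/ijoc.2022.0384.

## Online Supplement: Missing Proofs

### A.1 Proof of Lemma 1

Enlarging $\psi$ removes candidates and does not increase any marginal, so $D_i$ does not increase. After $\pi$ stops, $\pi^*$ adds at most $z$ new items from each group. Each new item $e$ has conditional expected gain at most $\Delta(e\mid\psi)$. Summing these gains proves the inequality. $\Box$

### A.2 Proof of Lemma 2

Step 2 of phase $j$ selects at most $a_j$ items per group. Throughout the phase, all counts therefore lie in $[\min\{b_{j-1},k\},\,b_j]$. This interval has length $\max\{a_j,b_j-k\}$, which is at most $\alpha$ because $b_j\le z$. $\Box$

### A.3 Proof of Lemma 3

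Condition on the history before phase $j$, with selected set $S$ and observation $\psi$. The true states outside $S$ are still independent and have their prior laws. Samples drawn in earlier phases reveal nothing about them.

The copy of $\pi$ requests each item at most once. Whatever $J$ is, every answer outside $S$ is therefore a fresh draw from the prior. It follows that the transcript of the copy is independent of $J$, and that it is distributed as a run of $\pi$ on $\Phi$ conditioned on $\psi$.

Fix this transcript. Let $O_s$ consist of the $s$-th requests from all groups, and let $O=O_1\cup\dots\cup O_z$. Choose a realization $\phi'$ that agrees with $\psi$ and with all answers, and put $f'=f(\cdot,\phi')$. The selected items received their true states, so the utility after Step 2 is $f'(S\cup\bigcup_{s\in J}O_s)$. By submodularity,
$$f'\Big(S\cup\bigcup_{s\in J}O_s\Big)-f'(S)\ge\sum_{s\in J}\Big[f'(S\cup O_1\cup\dots\cup O_s)-f'(S\cup O_1\cup\dots\cup O_{s-1})\Big].$$
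The average of the right side over $J$ is
$$\frac{a_j}z\big(f'(S\cup O)-f'(S)\big)\ge\frac{a_j}z\big(f'(O)-f'(S)\big).$$
Averaging $f'(O)$ over the transcript gives the expected utility of $\pi$ conditional on $\psi$. Averaging that over the history gives $f_{avg}(\pi)$. Step 3 does not decrease utility, so the lemma follows. $\Box$

### A.4 Proof of Theorem 1

By Lemma 3, $f_{avg}(\pi)-G_j\le(1-a_j/z)\big(f_{avg}(\pi)-G_{j-1}\big)$. Iterate this over the $q+1$ phases and use $G_0\ge0$. $\Box$

### A.5 Proof of Lemma 4

When a node is selected, its state is uniform among its $B$ outgoing edges, independently of the past. At most $n$ of these edges lead toward a previously selected node. A union bound over the selections proves the first claim.

For the second claim, split $P$ by group into $P_1,\dots,P_p$, from top to bottom. Let $\tau_j$ be the time at which the last node of $P_j$ is selected, and put $\tau_0=0$. Since the run is orderly, all nodes of $P_j$ are selected during $(\tau_{j-1},\tau_j]$.

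Let $L(\tau)$ be the smallest group count after $\tau$ selections. The count of the group of $P_j$ is at least $L(\tau_{j-1})$ at time $\tau_{j-1}$, and at most $L(\tau_j)+\alpha$ at time $\tau_j$. Thus $|P_j|\le L(\tau_j)-L(\tau_{j-1})+\alpha$. Summing over $j$ completes the proof. $\Box$

### A.6 Proof of Lemma 5

For a node $v$, define $U_v$ in the same way as $U(x)$, but using only the edges below $v$ and treating all edges above $v$ as unmarked. Then $U_v=1$ at the leaves and $U_v=U(x)$ at the root. If $v$ has depth $N-n$ with $n\ge1$, independence of the branches gives
$$U_v=\prod_{g=(v,u)}\Big[\frac1n(1-x_g)+\Big(1-\frac1n\Big)U_u\Big].\tag{1}$$
By the weighted AM–GM inequality, each factor is at least $(1-x_g)^{1/n}U_u^{(n-1)/n}$. Induction on $n$ now gives $U_v\ge\prod_{g\text{ below }v}(1-x_g)^{1/n}$. $\Box$

### A.7 Proof of Lemma 6

We use the heavy-path decomposition of Sleator and Tarjan (1983). A *branch* at $v$ is an outgoing edge together with all edges below it. At each internal node, choose one branch that contains the most edges of $F$, and call its top edge *heavy*. The other branches are *light*. Let $X_v$ be the number of edges of $F$ in the light branches at $v$.

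A light branch contains at most half of the edges of $F$ below $v$. Each edge of $F$ therefore lies in at most $\log_2N$ light branches, and
$$\sum_vX_v\le N\log_2N.\tag{2}$$

**Construction of $x$.** For each $g\in F$, put weight $1/\ell$ on $g$ and on each of the next $\ell-1$ edges reached by following heavy edges downward. Let $x$ be the sum of these weights.

The edges of $F$ that contribute to one entry of $x$ lie on one path within $\ell$ consecutive depths. Hence every entry is at most $\theta$. Similarly, the total weight at each depth is at most $\mu$.

For a non-root internal node $v$, let $g_v$ be its incoming edge and $g'_v$ its heavy outgoing edge. At most $\ell$ edges of $F$ send weight across $v$, so
$$x-\mathbf 1_F=\sum_v\lambda_v\big(\mathbf 1_{g'_v}-\mathbf 1_{g_v}\big),\qquad0\le\lambda_v\le\ell.\tag{3}$$
No weight enters or leaves a light branch. At every point $y$ of the segment from $\mathbf 1_F$ to $x$, the light branches at $v$ therefore have total weight $X_v$.

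**Cost of moving the weight.** For any edge $g$,
$$-\partial_gU(y)=\frac1N\,\mathbb E_\nu\Big[\prod_{b\ne g}\big(1-y_b\mathbf 1_{C_b}\big)\ \Big|\ C_g\Big].$$
We compare this expression for $g=g_v$ and for $g=g'_v$. In both cases the edges above $g_v$ are unmarked. The product over the edges that are neither $g_v$ nor below $v$ therefore has the same conditional mean $Y\in[0,1]$ in both cases.

Given $C_{g_v}$, all other factors equal $1$. Given $C_{g'_v}$, the only other nontrivial factors come from the light branches at $v$, and their product $Z$ is conditionally independent of the first product. If $v$ has depth $d$, each event $C_b$ in these branches has conditional probability $1/(N-d)$. Thus $\mathbb EZ\ge1-X_v/(N-d)$. Moreover, $X_v>0$ implies $N-d\ge\ell^2$. Consequently,
$$\partial_{g'_v}U(y)-\partial_{g_v}U(y)=\frac{Y(1-\mathbb EZ)}N\le\frac{X_v}{N\ell^2}.$$
Integrating along the segment and using (2) and (3), we obtain
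$$U(x)-U(\mathbf 1_F)\le\frac{\ell}{N\ell^2}\sum_vX_v\le\frac{\log_2N}\ell.\qquad\Box$$

### A.8 Proof of Theorem 2

For $0<\theta<1$ and $\mu>0$, let $j=\lfloor\mu/\theta\rfloor$ and define
$$\Pi(\theta,\mu)=(1-\theta)^j\big(1-(\mu-j\theta)\big).$$
This function is continuous, and $\Pi(\alpha/z,1)=1-\rho(k,\alpha)$. Any numbers $x_i\in[0,\theta]$ with sum at most $\mu$ satisfy $\prod_i(1-x_i)\ge\Pi(\theta,\mu)$. Indeed, the product does not increase when we add weight or move weight from a smaller entry to a larger one.

Choose an integer $M$ with $\alpha/z+1/M<1$. Set $\ell=Mz$ and $N=\ell^3$. Take $\mathcal T(N/z,z,B)$ and add a group of $k$ items that cover nothing. Every tree group has at least $z$ items, so the smallest group has size $k$. Following the observed path and then taking the $k$ extra items is feasible for **P.1**. Hence $OPT=1$.

Consider an orderly run of a stepwise policy. Each group contributes at most $z$ edges to $F$, so $|F|\le N$. Any $\ell$ consecutive depths meet at most $M+1$ groups, and hence contain at most $\ell(1+1/M)$ edges of $F$. By Lemma 4 with $L\le k$, the number of these edges on one path is at most
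$$k+(M+1)\alpha=\ell\Big(\frac\alpha z+\frac1M\Big).$$

The last $\ell^2$ depths consist of whole groups, so they contain at most $\ell^2$ edges of $F$. Deleting these edges increases $U$ by at most $\ell^2/N=1/\ell$. Apply Lemma 6 to the remaining set, with $\theta=\alpha/z+1/M$ and $\mu=1+1/M$. By Lemma 5, the resulting vector satisfies
$$U(x)\ge\prod_{d=1}^N\Big(\prod_{g\text{ of depth }d}(1-x_g)\Big)^{1/N}\ge\Pi(\theta,\mu).$$
Runs that are not orderly have probability at most $N^2/B$ and utility at most $1$. Therefore
$$OPT_{step}\le1-\Pi\Big(\frac\alpha z+\frac1M,\ 1+\frac1M\Big)+\frac{1+\log_2N}\ell+\frac{N^2}B.$$
Choosing $M$ large and then $B$ large proves the upper bound. Theorem 1 supplies the matching lower bound. $\Box$

### A.9 Proof of Theorem 3

During round $s\le z$, all counts lie in $[\min\{s-1,k\},\,s]$. This interval has length at most $\alpha$, so the policy is stepwise.

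Let $\pi_s$ consist of the first $s$ rounds, let $\psi_s$ be its observation, and let $G_s=f_{avg}(\pi_s)$. If group $i$ is visited in round $s$ with observation $\psi$, the expected gain of the visit is at least $D_i(\psi)/z\ge D_i(\psi_s)/z$. This also holds for an exhausted group, where all three quantities are zero. Lemma 1 gives
$$G_s-G_{s-1}\ge\frac1z\big(f_{avg}(\pi_s@\pi^*)-G_s\big).$$
By adaptive monotonicity, $f_{avg}(\pi_s@\pi^*)=f_{avg}(\pi^*@\pi_s)\ge OPT$. Hence
$$OPT-G_s\le\frac{OPT-G_{s-1}}{1+1/z},$$
which proves the first bound. The second follows from $(1+1/z)^{z+1}\ge e$. $\Box$

### A.10 Proof of Theorem 4

**The instance.** Fix $t\ge1$ and put $N=tz$. There are $t+3$ groups:

- a group of $k$ worthless items with constant states;
- a group $K$ of $z$ items;
- a group $K'$, divided into blocks $K'_b$ of size $z$, for $b\in\mathbb Z_B$;
- $t$ groups whose union $A$ is divided into blocks $A_b$, for $b\in\mathbb Z_B$, where each block has $z$ items from each of these groups.

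The states in $K\cup K'$ are independent and uniform in $\mathbb Z_B$. Define
$$\kappa=\sum_{e\in K}\Phi(e),\qquad\sigma=\sum_{e\in K'_\kappa}\Phi(e).$$
An item of $A$ has state $1$ if it belongs to $A_\sigma$, and state $0$ otherwise. The utility is
$$f(S,\phi)=1-\Big(1-\frac{|S\cap A_\sigma|}N\Big)\Big(1-\frac1N\Big)^{|S\cap(A\setminus A_\sigma)|}.$$
For fixed $\phi$, this is the probability of a union of events of probability $1/N$, where the events of $A_\sigma$ form a partition and all other events are independent of them and of each other. It is therefore monotone and submodular.

**Adaptive submodularity.** Let $\psi$ have domain $S$, and let $e\notin S$. If $\psi$ shows an item of $A$ with state $1$, then it determines $\sigma$. Otherwise, each of the sets $X=S$ and $X=S\cup\{e\}$ has at most one item of $A_\sigma$, so $f(X,\phi)=1-(1-1/N)^{|X\cap A|}$. In both cases,
$$\Delta(e\mid\psi)=f(S\cup\{e\},\phi)-f(S,\phi)$$
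for every possible $\phi$ that agrees with $\psi$. Given $\psi\subseteq\psi'$, apply this identity to both, with a single $\phi$ that agrees with $\psi'$. Adaptive submodularity and adaptive monotonicity follow from the corresponding properties of $f(\cdot,\phi)$.

Selecting $K$, then $K'_\kappa$, then $A_\sigma$, and finally the worthless items gives a balanced set. Thus $OPT=1$.

**Stepwise policies.** It suffices to consider a deterministic stepwise policy. Run it in a fictitious experiment in which every item of $A$ is reported to have state $0$, and stop it if its history becomes impossible. All its prefixes are still balanced. If this run avoids $A_\sigma$, it coincides with the true run.

The run cannot complete $K$ before selecting an item of $K'$, because $z>\alpha$. When its first item of $K'$ is selected, $\kappa$ is therefore still uniform. With probability at least $1-1/B$, either no such item exists or it lies outside $K'_\kappa$. In that event the run never completes $K'_\kappa$, because it takes at most $z$ items of $K'$.

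Condition on the fictitious transcript and on all states in $K$. In the event just described, $K'_\kappa$ contains an unobserved uniform state, so $\sigma$ is uniform. The transcript has at most $N$ items of $A$, and hence meets $A_\sigma$ with probability at most $N/B$. It follows that
$$OPT_{step}\le1-\Big(1-\frac1N\Big)^N+\frac{N+1}B.$$
Let $B\to\infty$. Taking $t=1$ gives the claim for four groups, and letting $t\to\infty$ gives $1-1/e$. $\Box$

### A.11 Proof of Lemma 7

For an edge set $F$ with at most $n$ edges on any path, define
$$Q_F(n)=\prod_{g\in F}\Big(1-\frac1{n-h_F(g)}\Big),\qquad W_F(n)=n\big(1-Q_F(n)\big)\in[0,n].$$
We first show that $W_F(n)\le W_F(n+1)$, by induction on $|F|$. This is clear for $F=\emptyset$.

If $F$ has a unique topmost edge $g$, then $W_F(n)=1+W_{F\setminus\{g\}}(n-1)$, and the induction hypothesis applies. Otherwise, split $F$ into nonempty parts $F_1$ and $F_2$ such that no edge of one lies above an edge of the other. Then
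$$W_F(n)=W_{F_1}(n)+W_{F_2}(n)-\frac{W_{F_1}(n)\,W_{F_2}(n)}n.$$
The expression $a+b-ab/n$ is nondecreasing in $n$ and in $a,b\in[0,n]$, so the claim follows in this case too.

Now let $v$ have depth $N-n$, and let $F_v$ be the part of $F$ below $v$. We prove $U_v\ge Q_{F_v}(n)$ by induction on $n$, using (1) with $x=\mathbf 1_F$. Consider the factor of an edge $g=(v,u)$.

- If $g\in F$, the factor is at least $(1-1/n)Q_{F_u}(n-1)=Q_{F_u\cup\{g\}}(n)$.
- If $g\notin F$, the factor is at least $1-W_{F_u}(n-1)/n\ge1-W_{F_u}(n)/n=Q_{F_u}(n)$.

Multiplying over the branches at $v$ completes the induction. $\Box$

### A.12 Proof of Theorem 5

**Lower bound.** The policy of Section 5.1 selects one item per group in each round, and $mw\le c$ items in total. It is therefore feasible and stepwise.

Copy $i$ reads true states only in $V_i$, so the copies are independent. As in the proof of Lemma 3, the transcript of copy $i$ is independent of $J_i$ and has the law of a run of $\pi^*$.

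Fix $\omega\in\Omega$. Let $p$ be the probability that $\pi^*$ covers $\omega$, and let $p_i$ be the probability that its items in $V_i$ do so. Then $\sum_ip_i\ge p$. Put $\gamma=w/(w+\alpha)$. The actual selections of copy $i$ cover $\omega$ with probability at least $\gamma p_i$. By AM–GM and concavity, as in Goemans and Williamson (1994), our policy covers $\omega$ with probability at least
$$1-\prod_i(1-\gamma p_i)\ge1-\Big(1-\frac{\gamma p}m\Big)^m\ge\gamma p\Big(1-\Big(1-\frac1m\Big)^m\Big).$$
Summing over $\omega$ with weights $\nu(\omega)$ gives the lower bound.

**Upper bound.** Take $\mathcal T(m,w,B)$ with $c=N=mw$. Every group has at least $w$ items, and $OPT=1$.

In an orderly stepwise run, let $g$ be the state of the $s$-th selected node of some group. Apply Lemma 4 to $g$ together with the edges of $F$ above it. Since $L\le s$, we obtain $h_F(g)\le s-1+m\alpha$.

Each group has at most $w+\alpha$ selected nodes, and our assumptions give $w+\alpha\le N-m\alpha$. Lemma 7 now yields
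$$U(\mathbf 1_F)\ge\Bigg[\prod_{s=1}^{w+\alpha}\Big(1-\frac1{N-m\alpha-s+1}\Big)\Bigg]^m=\Big(1-\frac{w+\alpha}{m(w-\alpha)}\Big)^m.$$
The probability that the run is not orderly tends to zero as $B\to\infty$. $\Box$

### A.13 Proof of Lemma 8

Let $\psi_i$ be the observation just before the visit to group $i$. Let $R_i$ be the set of remaining items of that group with $\Delta(e\mid\psi_i)<0$, and put
$$\Gamma^-=\mathbb E\sum_i\sum_{e\in R_i}|\Delta(e\mid\psi_i)|.$$
Each item is selected with probability at most $p$, so
$$\mathbb Ef(S',\Phi)\ge\mathbb Ef(S,\Phi)+\Gamma-p\,\Gamma^-.$$

Consider an auxiliary policy that imitates the given one, but also selects all of $R_i$ at visit $i$. It ignores the extra observations when making later choices. Every item $e$ that it adds at visit $i$ has conditional expected gain at most $\Delta(e\mid\psi_i)$. Its final utility is nonnegative, so
$$0\le\mathbb Ef(S,\Phi)+\Gamma-\Gamma^-.$$
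Substituting this bound on $\Gamma^-$ into the previous inequality proves the lemma. $\Box$

### A.14 Proof of Theorem 6

**Lower bound.** Normalize $OPT=1$. Let $\pi_s$ consist of the first $s$ rounds, and put $G_s=f_{avg}(\pi_s)$ and $H_s=f_{avg}(\pi^*@\pi_s)$. Let $\Gamma_s$ be the quantity $\Gamma$ of Lemma 8 for round $s$ of $\pi^{rg}$.

At each visit, the policy chooses uniformly from a list of at most $z$ best items. The mean positive part of their marginals is at least $D_i/z$. As in the proof of Theorem 3, Lemma 1 gives
$$\Gamma_s\ge\frac{H_s-G_s}z.\tag{4}$$

Suppose that $2\le z\le5$. All counts are at most $1$, so the policy is stepwise. It selects no negative marginal, so $G_1\ge\Gamma_1$. Applying Lemma 8 to the round performed after $\pi^*$ gives $H_1\ge1-1/z$. By (4),
$$G_1\ge\frac{z-1}{z(z+1)}\ge\frac2{15}>\frac18.$$

Suppose that $z\ge6$. Including dummies, every group has at least $z-1$ items, so every round is well defined. The counts including dummies differ by at most $1$, so the true counts differ by at most $\alpha$. Put
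$$P_s=\prod_{j\le s}\Big(1-\frac1{z-j}\Big)=\frac{z-1-s}{z-1}.$$
Applying Lemma 8 to round $s$, once with and once without $\pi^*$ run beforehand, gives
$$H_s\ge P_s,\qquad G_s\ge\frac{P_s}{P_{s-1}}\big(G_{s-1}+\Gamma_s\big).$$
Let $\delta_s=\frac1z\big(1-\frac1{z-s}\big)$. Together with (4), these inequalities imply
$$(1+\delta_s)\Big(1-\frac{G_s}{P_s}\Big)\le1-\frac{G_{s-1}}{P_{s-1}}.$$
Hence
$$G_T\ge P_T\Big(1-\prod_{s=1}^T(1+\delta_s)^{-1}\Big).\tag{5}$$
For $z=6,7,8,9,10$, the right side exceeds $0.129,\ 0.137,\ 0.146,\ 0.150,\ 0.156$, respectively.

For $z\ge11$, we use $P_T\ge1/2$, $T\ge z/2-1$ and $\sum_{s\le T}1/(z-s)\le-\ln P_T\le\ln2$. These give
$$\sum_{s\le T}\delta_s\ge\frac12-\frac{1+\ln2}z>\frac13.$$
Thus $\prod_s(1+\delta_s)\ge4/3$, and (5) gives $G_T\ge1/8$.

**Upper bound.** Let $V_1$ have $k$ items whose states are independent and uniform in $[B]$. For every $y\in[B]^{V_1}$, let $V_2$ contain $z$ items with label $y$ and constant states. Writing $y^v$ for the label of $v$, define
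$$f(S,\phi)=\sum_{v\in S\cap V_2}\Big(1-\frac{|\{e\in S\cap V_1:\phi(e)\ne y^v_e\}|}k\Big).$$
Each $f(\cdot,\phi)$ is nonnegative and submodular, and it depends only on the selected states. Since the states are independent, $f$ is adaptive submodular. Selecting $V_1$ and then the $z$ items with the matching label shows that $OPT=z$.

Suppose that a stepwise run selects $n_2\le z$ items of $V_2$. Just before the $j$-th last of them is selected, the count of $V_1$ is at most $n_2-j+\alpha$. At the end, this count is at least $n_2-\alpha$. Thus at least $j-2\alpha$ items of $V_1$ are selected after that item.

Except with probability $kz/B$, every selected item of $V_1$ disagrees with all previously selected labels. In that case the utility is at most
$$\sum_{j=1}^{k+2\alpha}\min\Big\{1,\ 1-\frac{j-2\alpha}k\Big\}\le2\alpha+\frac k2.$$
In every case the utility is at most $z$. Dividing by $z\ge k$ and letting $B\to\infty$ completes the proof. $\Box$
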